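\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[plainpages=false]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[Potentials in nonlinear optimisation]
{A fixed point proof of the existence of potentials in nonlinear optimisation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short construction of potentials for Liu's nonlinear optimisation problem on bounded domains, for a $C^1$ constraint satisfying his monotonicity and injectivity conditions. One application of Schauder's theorem yields a dual pair of prescribed height whose mapping is measure preserving. This pair maximises Liu's functional when the mapping in the functional is held fixed, as it is in Liu's proofs. If the mapping varies with the competing pair, a maximiser exists at bounded height, but we show by an example that a global maximiser need not exist.
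\end{abstract}

\maketitle

\section{Introduction}\label{s1}

This paper concerns the existence theorem of Liu \cite[Theorem 1.1]{L} for a nonlinear version of Kantorovich's dual problem. Let $U,V\subset\R^n$ be bounded domains, with closures $X=\overline U$ and $Y=\overline V$. Let $f\in L^1(U)$ and $g\in L^1(V)$ be nonnegative, with
\begin{equation}\label{mass}
\int_U f\,dx=\int_V g\,dy=1.
\end{equation}
The constraint is $t+\varphi(x,y,s)\le0$, where $\varphi$ is $C^1$ in a neighbourhood of $X\times Y\times\R$. (Smoothness up to the boundary is implicit in \cite{L}, where contact points are taken in the closures.) We suppose that, for a constant $\theta_0>0$,
\begin{equation}\label{mono}
\varphi_s\ge\theta_0\quad\text{in }U\times V\times\R,
\end{equation}
and that the following condition holds.
\begin{itemize}
\item[($H_1$)] For each $x\in U$, the mapping $(y,s)\mapsto(\varphi_x,\varphi)(x,y,s)$ is one-to-one on $Y\times\R$. For each $(y,s)\in V\times\R$, the mapping $x\mapsto(\varphi_y/\varphi_s)(x,y,s)$ is one-to-one on $X$.
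\end{itemize}
In \cite{L} the same injectivity is required with $\R^n$ in place of $X$ and $Y$.

\begin{definition}\label{d1}
The set $K$ of \emph{dual pairs} consists of all $(u,v)\in C(U)\times C(V)$ such that
\begin{align*}
u(x)&=\sup\{t: t+\varphi(x,y,v(y))\le0\ \text{ for all }y\in V\},\\
v(y)&=\sup\{s: u(x)+\varphi(x,y,s)\le0\ \text{ for all }x\in U\}.
\end{align*}
\end{definition}

Each dual pair has two associated mappings, given by the next lemma, which is proved in \S\ref{s2}.

\begin{lemma}\label{l1}
Assume \eqref{mono} and $(H_1)$. Every $(u,v)\in K$ extends continuously to $X$ and $Y$. The equation
\begin{equation}\label{contact}
u(x)+\varphi(x,y,v(y))=0
\end{equation}
has exactly one solution $y=Tx\in Y$ for a.e.\ $x\in U$, and exactly one solution $x=Sy\in X$ for a.e.\ $y\in V$.
\end{lemma}

The mapping $S$ is written $T^{-1}$ in \cite{L}. For a measurable $S:V\to X$, put
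\begin{equation}\label{IS}
I_S(u,v)=\int_U u(x)f(x)\,dx+\int_V\varphi(Sy,y,v(y))\,g(y)\,dy.
\end{equation}
Liu's functional $I(u,v)$ is \eqref{IS} with $S$ the mapping associated to $(u,v)$. His theorem asserts that, under \eqref{mass}, \eqref{mono} and ($H_1$), there is a maximising pair $(u,v)\in K$, and that its mapping $T$ is uniquely determined almost everywhere. Since the integrand contains $S$, the word ``maximising'' can be read in two ways:
\begin{itemize}
\item[(A)] $I_S(u',v')\le I_S(u,v)$ for all $(u',v')\in K$, where $S$ is the mapping associated to $(u,v)$ and is held fixed;
\item[(B)] $I(u',v')\le I(u,v)$ for all $(u',v')\in K$, so that each competitor is evaluated with its own mapping.
\end{itemize}
The arguments of \cite{L} treat the mapping as fixed, both when two pairs are compared in the proof of Theorem 1.1 there and when the first variation is computed in Lemma 2.1 there. Our main result is Liu's theorem in the sense (A), together with the measure preserving property on which his applications rest. The height of the potential can be prescribed freely.

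\begin{theorem}\label{t1}
Assume \eqref{mass}, \eqref{mono} and $(H_1)$, and let $x_0\in X$, $a\in\R$. There is a pair $(u,v)\in K$ with $u(x_0)=a$ whose associated mappings $T$ and $S$, which are uniquely determined almost everywhere, have the following properties.
\begin{itemize}
\item[(i)] $T$ is measure preserving, that is,
\begin{equation}\label{mp}
\int_U h(Tx)f(x)\,dx=\int_V h(y)g(y)\,dy\quad\text{for all }h\in C(Y).
\end{equation}
Moreover $S(Tx)=x$ a.e.\ on $\{f>0\}$, and $T(Sy)=y$ a.e.\ on $\{g>0\}$.
\item[(ii)] $I_S(u',v')\le I_S(u,v)=I(u,v)=0$ for all $(u',v')\in K$.
\end{itemize}
\end{theorem}

In the sense (B), Liu's statement is false in general. We prove a restricted version and show that the restriction cannot be dropped. For $x_0\in X$ and real $a\le b$, write
\[
K_{a,b}=\{(u,v)\in K: a\le u(x_0)\le b\}.
\]

\begin{theorem}\label{t2}
\begin{itemize}
\item[(i)] Assume \eqref{mass}, \eqref{mono} and $(H_1)$. Then $I$ attains its maximum on each $K_{a,b}$. If in addition $\varphi=s-c(x,y)$, then $I$ attains its maximum on $K$.
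\item[(ii)] The data $U=V=(0,1)$, $f=g=1$ and $\varphi=s+(2+\tanh s)xy$ satisfy these three hypotheses, but $\sup_K I=1/4$ is not attained.
\end{itemize}
\end{theorem}

Measure preserving mappings of this kind are known to exist by other methods. Trudinger \cite[Theorem 4.2]{T} obtains them for generated Jacobian equations, following Caffarelli and Oliker \cite{CO}; see also \cite[\S3.2]{R}. One approximates the target by Dirac masses, solves the resulting discrete problem, and passes to the limit. That theorem assumes a nondegeneracy condition and a gradient bound, but it allows restricted ranges of the scalar variable, which we do not consider. N\"oldeke and Samuelson \cite{NS} obtain the corresponding couplings for continuous constraints on compact metric spaces, by approximation with finite matching markets. Liu's argument uses a maximising sequence, a perturbation that removes a bound on the height, and a first variation.

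What we add is a direct proof. We correct $v$ by a function that records the failure of \eqref{mp}, normalise, and transform twice. At a fixed point of this operation, a weighted sum of the squared errors in \eqref{mp} is nonpositive. No discrete problem, limit of approximate solutions or first variation is needed. Apart from the theorems of Arzel\`a--Ascoli and Rademacher, we use only Schauder's theorem, in the form \cite[Corollary 11.2]{GT}: \emph{a continuous mapping of a Banach space into itself, with precompact image, has a fixed point.}

Several ingredients are borrowed. The correction is modelled on the adjustment maps in the fixed point proofs for games and markets \cite{N,AH}. For $\varphi=s-c(x,y)$, an ascent step followed by a double $c$-transform is the numerical scheme of Jacobs and L\'eger \cite{JL}, and a mollified, normalised version is studied in \cite{DA}. Those schemes ascend the concave Kantorovich functional, whereas our argument needs no functional. The properties of the transforms recalled in \S\ref{s2} are standard \cite{GM,NS,T}. Finally, it is known for the near field reflector that weak solutions need not optimise a related nonlinear functional; see \cite{GO} and the discussion in \cite{M}.

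The paper is arranged as follows. Lemma \ref{l1} and Theorem \ref{t1} are proved in \S\ref{s2}. In \S\ref{s3} we check that the potential is a generalised solution. Theorem \ref{t2} is proved in \S\ref{s4}.

\section{Existence of maximisers}\label{s2}

By \eqref{mono}, for $(x,y,t)\in X\times Y\times\R$ the equation $t+\varphi(x,y,s)=0$ has a unique root $s=\psi(x,y,t)$. The function $\psi$ is $C^1$ and decreasing in $t$, with $\psi_y=-\varphi_y/\varphi_s$. Furthermore
\begin{equation}\label{equiv}
t+\varphi(x,y,s)\le0\iff s\le\psi(x,y,t),
\end{equation}
and equality on one side is equivalent to equality on the other. For $w\in C(Y)$ and $u\in C(X)$, define
\begin{equation}\label{tr}
w^\flat(x)=\min_{y\in Y}\{-\varphi(x,y,w(y))\},\qquad
u^\sharp(y)=\min_{x\in X}\psi(x,y,u(x)).
\end{equation}
Since $\varphi$ and $\psi$ are uniformly continuous on compact sets, both transforms are continuous in the uniform norm, and they take bounded families to bounded equicontinuous families. Both reverse order, and \eqref{equiv} shows that $u\le w^\flat$ if and only if $w\le u^\sharp$. Hence
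\begin{equation}\label{gal}
w\le w^{\flat\sharp},\qquad u\le u^{\sharp\flat},\qquad w^{\flat\sharp\flat}=w^\flat .
\end{equation}
The identity follows by applying $\flat$ to the first inequality and taking $u=w^\flat$ in the second.

\begin{lemma}\label{l2}
Let $w\in C(Y)$. For a.e.\ $x\in U$, the minimum defining $w^\flat(x)$ is attained at only one point $T_wx$. The mapping $T_w$ is measurable, and $T_{w_k}\to T_w$ a.e.\ whenever $w_k\to w$ uniformly. The same statements hold for the minimiser $S_uy$ in the definition of $u^\sharp(y)$, for $u\in C(X)$ and a.e.\ $y\in V$.
\end{lemma}

\begin{proof}
By \eqref{tr}, $w^\flat$ and $u^\sharp$ are locally Lipschitz in $U$ and $V$, and so are differentiable a.e. Suppose $w^\flat$ is differentiable at $x\in U$, and let $y$ be a minimiser. Then $w^\flat+\varphi(\cdot,y,w(y))$ attains its maximum $0$ at $x$, so
\begin{equation}\label{grad}
(\varphi_x,\varphi)(x,y,w(y))=-(Dw^\flat(x),w^\flat(x)).
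\end{equation}
By ($H_1$) this determines $y$. Similarly, if $u^\sharp$ is differentiable at $y\in V$ and $x$ is a minimiser, then $Du^\sharp(y)=-(\varphi_y/\varphi_s)(x,y,u^\sharp(y))$, which determines $x$.

Now let $x_k\to x$ and $w_k\to w$, and let $y_k$ be a minimiser for $w_k^\flat(x_k)$. Every limit point of $\{y_k\}$ is a minimiser for $w^\flat(x)$, so $y_k\to T_wx$ if that minimiser is unique. The case $w_k=w$ shows that $T_w$ is continuous on the set where it is defined, hence measurable. The case $x_k=x$ gives the convergence. The argument for $S_u$ is the same.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l1}]
Definition \ref{d1} says that
\[
u(x)=\inf_{y\in V}\{-\varphi(x,y,v(y))\},\qquad v(y)=\inf_{x\in U}\psi(x,y,u(x)).
\]
Testing each infimum with one point shows that $u$ and $v$ are bounded above. The same formulae then show that they are bounded below, and uniformly continuous. Extending them to the closures, we may identify $K$ with
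\[
\{(u,v)\in C(X)\times C(Y): u=v^\flat,\ v=u^\sharp\}.
\]
For such a pair, \eqref{contact} holds if and only if $y$ is a minimiser for $v^\flat(x)$, and if and only if $x$ is a minimiser for $u^\sharp(y)$. Thus Lemma \ref{l2} applies, with $T=T_v$ and $S=S_u$.
\end{proof}

\begin{lemma}\label{l3}
The set $K_{a,b}$ is compact in $C(X)\times C(Y)$.
\end{lemma}

\begin{proof}
Let $M$ be the maximum of $|\psi(x_0,\cdot,\cdot)|$ on $Y\times[a,b]$. If $(u,v)\in K_{a,b}$, then $v\le\psi(x_0,\cdot,u(x_0))\le M$, and the first inequality is an equality at some $y_1\in Y$. In particular $v(y_1)\ge-M$. Since $u=v^\flat$,
\[
-\max_{y\in Y}\varphi(x,y,M)\le u(x)\le-\varphi(x,y_1,-M).
\]
So the functions $u$ are uniformly bounded. It follows that the functions $v=u^\sharp$, and then the functions $u=v^\flat$, form bounded equicontinuous families. The set is closed because the transforms are continuous.
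\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
For $w\in C(Y)$, the error in \eqref{mp} is the linear functional
\[
\Lambda_w(h)=\int_V h(y)g(y)\,dy-\int_U h(T_wx)f(x)\,dx,\qquad h\in C(Y).
\]
By \eqref{mass}, it has norm at most $2$ and vanishes on constants. Fix a dense sequence $\{e_j\}$ in the unit ball of $C(Y)$, and set
\[
h_w=\sum_{j\ge1}2^{-j}\Lambda_w(e_j)\,e_j\in C(Y).
\]
Then
\begin{equation}\label{sq}
\Lambda_w(h_w)=\sum_{j\ge1}2^{-j}\Lambda_w(e_j)^2.
\end{equation}
By Lemma \ref{l2} and dominated convergence, each $\Lambda_w(e_j)$ depends continuously on $w$. The series for $h_w$ converges uniformly in $w$, so $w\mapsto h_w$ is continuous. Hence so is the mapping $\Phi:C(Y)\to C(Y)$ defined by
\[
\Phi(w)=(z_w)^{\flat\sharp},\qquad
z_w=w+h_w-\max_Y\{w+h_w-\psi(x_0,\cdot,a)\}.
\]
We have $z_w\le\psi(x_0,\cdot,a)$ with equality somewhere, so $z_w^\flat(x_0)=a$ by \eqref{equiv}. Together with \eqref{gal} this gives $(z_w^\flat,\Phi(w))\in K_{a,a}$. By Lemma \ref{l3} the image of $\Phi$ is precompact, and Schauder's theorem provides $v\in C(Y)$ with $\Phi(v)=v$.

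Put $z=z_v$ and $u=z^\flat$. Then $(u,v)\in K$ and $u(x_0)=a$, and $z\le z^{\flat\sharp}=v$. For a.e.\ $x\in U$, the point $y=T_zx$ satisfies
\[
z(y)=\psi(x,y,u(x))\ge u^\sharp(y)=v(y)\ge z(y).
\]
Equality holds throughout, so $y$ solves \eqref{contact}, and $y=T_vx=Tx$ for a.e.\ $x$. Thus $z-v\le0$ on $Y$, while $(z-v)(Tx)=0$ for a.e.\ $x\in U$. Since $z-v$ differs from $h_v$ by a constant,
\[
\Lambda_v(h_v)=\Lambda_v(z-v)=\int_V(z-v)\,g\,dy\le0.
\]
By \eqref{sq}, $\Lambda_v(e_j)=0$ for every $j$. Therefore $\Lambda_v=0$, which is \eqref{mp}.

The other assertions now follow quickly. By \eqref{mp}, $T$ pushes $f\,dx$ forward to $g\,dy$. So for a.e.\ $x\in\{f>0\}$, the point $Tx$ belongs to the subset of $V$, of full measure, on which $S$ is defined. Uniqueness in \eqref{contact} then gives $S(Tx)=x$. Consequently
\begin{equation}\label{change}
\int_V H(Sy,y)g(y)\,dy=\int_U H(x,Tx)f(x)\,dx
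\end{equation}
for every bounded Borel function $H$ on $X\times Y$. In particular $S$ pushes $g\,dy$ forward to $f\,dx$, and the same reasoning gives $T(Sy)=y$ a.e.\ on $\{g>0\}$. Finally, for any $(u',v')\in K$, \eqref{change} yields
\[
I_S(u',v')=\int_U\big[u'(x)+\varphi(x,Tx,v'(Tx))\big]f(x)\,dx\le0.
\]
By \eqref{contact}, equality holds when $(u',v')=(u,v)$.
\end{proof}

\section{Generalised solution}\label{s3}

For $x\in U$, let $\mathcal N_u(x)$ be the set of $y\in V$ for which there is an $s\in\R$ such that $u+\varphi(\cdot,y,s)\le0$ in $U$, with equality at $x$. This is the $\varphi$-normal mapping of \cite[\S3]{L}, restricted to $V$. The identity below is the definition given there of a generalised solution of the associated Monge--Amp\`ere type equation.

\begin{corollary}\label{c1}
The potential $u$ of Theorem \ref{t1} satisfies
\[
\int_E f\,dx=\int_{\mathcal N_u(E)}g\,dy\quad\text{for every Borel set }E\subset U.
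\]
\end{corollary}

\begin{proof}
By \eqref{equiv}, a point $y\in V$ lies in $\mathcal N_u(x)$ exactly when $x$ is a minimiser for $u^\sharp(y)$. Hence $\mathcal N_u(E)$ and $\{y\in V:Sy\in E\}$ differ by a null set. Apply \eqref{change} with $H(x,y)=\chi_E(x)$.
\end{proof}

\section{Varying the mapping}\label{s4}

In this section we consider the reading (B). By \eqref{contact}, for $(u,v)\in K$,
\begin{equation}\label{Ifree}
I(u,v)=\int_U u(x)f(x)\,dx-\int_V u(S_uy)g(y)\,dy.
\end{equation}

\begin{proof}[Proof of Theorem \ref{t2}(i)]
By \eqref{Ifree}, Lemma \ref{l2} and dominated convergence, $I$ is continuous on $K$. The set $K_{a,b}$ is nonempty by Theorem \ref{t1} and compact by Lemma \ref{l3}, so the maximum is attained. If $\varphi=s-c(x,y)$, then for each constant $k$ the substitution $(u,v)\mapsto(u+k,v-k)$ preserves $K$, $S_u$ and $I$. A maximiser on $K_{0,0}$ is then a maximiser on $K$.
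\end{proof}

For the example, let $U=V=(0,1)$, $f=g=1$, and
\begin{equation}\label{ex}
\varphi(x,y,s)=s+\alpha(s)xy,
\end{equation}
where $\alpha$ is smooth, positive and nondecreasing. Then \eqref{mono} holds with $\theta_0=1$. The first part of ($H_1$) holds because $s=\varphi-x\varphi_x$ and $y=\varphi_x/\alpha(s)$. The second holds because
\[
\frac{\varphi_y}{\varphi_s}=\frac{\alpha(s)x}{1+\alpha'(s)xy}
\]
is a nonconstant fractional linear function of $x$. Both verifications are valid on the whole real line, wherever the quotient is defined, so the condition also holds in the form stated in \cite{L}.

\begin{lemma}\label{l4}
For the constraint \eqref{ex} and every $(u,v)\in K$,
\begin{equation}\label{formula}
I(u,v)=\int_0^1\alpha(v(Tx))\,(Tx)\,(x-Tx)\,dx .
\end{equation}
\end{lemma}

\begin{proof}
Let $(x_1,y_1)$ and $(x_2,y_2)$ satisfy \eqref{contact}, with $x_1<x_2$, and write $s_i=v(y_i)$. The affine function $\varphi(\cdot,y_1,s_1)-\varphi(\cdot,y_2,s_2)$ is nonnegative at $x_1$ and nonpositive at $x_2$. Its slope is therefore nonpositive, and its value at $0$ is nonnegative. That is,
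\[
\alpha(s_1)y_1\le\alpha(s_2)y_2,\qquad s_1\ge s_2.
\]
Since $\alpha$ is positive and nondecreasing, we get $y_1\le y_2$.

Suppose $Tx$ and $Sy$ are defined and $y\ne Tx$. Then $Sy\ne x$, and the monotonicity just proved shows that $Sy>x$ if and only if $y>Tx$. Hence $|\{y:Sy>x\}|=1-Tx$ for a.e.\ $x$. The function $u$ is Lipschitz on $[0,1]$, so \eqref{Ifree} and Fubini's theorem give
\[
I(u,v)=\int_0^1Du(x)\big[(1-x)-|\{y:Sy>x\}|\big]\,dx=\int_0^1Du(x)\,(Tx-x)\,dx.
\]
By \eqref{grad}, $Du(x)=-\alpha(v(Tx))\,Tx$ a.e., and \eqref{formula} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}(ii)]
Take $\alpha(s)=2+\tanh s$, so that $1<\alpha<3$. Since $y(x-y)\le x^2/4$, formula \eqref{formula} gives
\[
I(u,v)<\int_0^1\frac{3x^2}{4}\,dx=\frac14\qquad\text{for all }(u,v)\in K.
\]
It remains to approach this bound. For $b\ge1$ and $\xi\in[0,1]$, let
\[
u_b(x)=-b-\tfrac34x^2,\qquad s_\xi=b-\tfrac34\xi^2,\qquad y_\xi=\frac{3\xi}{2\alpha(s_\xi)}.
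\]
As $s_\xi>0$, we have $y_\xi\in[0,3/4]$. A direct computation gives
\[
u_b(x)+\varphi(x,y_\xi,s_\xi)=-\tfrac34(x-\xi)^2 .
\]
Thus $u_b^\sharp(y_\xi)=s_\xi$, and so $u_b^{\sharp\flat}(\xi)\le-\varphi(\xi,y_\xi,s_\xi)=u_b(\xi)$. By \eqref{gal}, $(u_b,u_b^\sharp)\in K$, and its associated mapping is $T\xi=y_\xi$. As $b\to\infty$, we have $\alpha(s_\xi)\to3$ and $y_\xi\to\xi/2$ uniformly. By \eqref{formula}, $I(u_b,u_b^\sharp)\to1/4$.
\end{proof}

\begin{remark}\label{r1}
Even when a maximiser in the sense (B) exists, its mapping need not be measure preserving. Take $\alpha\equiv1$, which is optimal transportation with the cost $-xy$. By \eqref{formula}, $I\le1/12$, with equality exactly when $Tx=x/2$ a.e. This value is attained by $u=-x^2/4$, as the computation above shows with $s_\xi=-\xi^2/4$ and $y_\xi=\xi/2$. The mapping $Tx=x/2$ does not preserve Lebesgue measure on $(0,1)$. Hence Lemma 2.1 and Theorem 3.1 of \cite{L} also fail under the reading (B), and it is the reading (A), proved in Theorem \ref{t1}, that leads to generalised solutions.
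\end{remark}

\end{document}
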